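# Short Proofs of the Existence and Spline Theorems for Penalized Likelihood Density Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

De Montricher, Tapia and Thompson showed that the likelihood penalized by $\int (v^{(s)})^2$ has a unique maximizer among the densities in $H_0^s(a,b)$, where $s$ is a positive integer and $(a,b)$ is a finite interval containing the samples. They identified the maximizer as a polynomial spline of degree $2s$. We prove this theorem from the parallelogram law and a single first variation. The same variation controls the zeros of the estimate: the knots are finite in number for $s\le2$, and have finitely many accumulation points for every $s$. An example with $s=3$ shows that accumulation does occur. We also prove, by one dilation argument, that both estimators of Good and Gaskins on the real line are well defined, and we recover the exponential spline form of the first.

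## 1. Introduction

Suppose that $x_1,\dots,x_N$, with $N\ge1$ and repetitions allowed, are samples from an unknown density on $\Omega\subset\mathbb R^n$. Given a class $H$ of functions on $\Omega$ and a penalty $\Phi$, a *maximum penalized likelihood estimate* is a solution of the problem

$$
\text{maximize }\ \prod_{i=1}^N v(x_i)\,e^{-\Phi(v)}\quad\text{subject to}\quad v\in H,\quad v\ge0,\quad \int v=1. \tag{1.1}
$$

The estimator is *well defined* if there is exactly one solution. We work with logarithms and put $\log y=-\infty$ for $y\le0$.

Good and Gaskins [3] in 1971 proposed two penalties involving $\sqrt v$. De Montricher, Tapia and Thompson [1] in 1975 showed that both give well defined estimators. They also treated the penalty $\|v\|^2$ in a reproducing kernel space and obtained the polynomial spline theorem [1, Theorem 2.5], which is our main subject. Silverman [7] in 1982 penalized $\log v$ instead, and Klonias [4] in 1984 studied general penalties on $\sqrt v$. Eggermont and LaRiccia [2] in 2001 gave a systematic account based on convexity.

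Section 2 proves the spline theorem. In [1], existence and uniqueness come from weak compactness and a second Fréchet derivative. The spline form then comes from two auxiliary problems on a subinterval, the Lagrange multiplier theorem, and the calculation of Riesz representers. None of these steps is needed here. For existence and uniqueness we use the classical argument of the projection theorem, which is standard for strongly convex problems (compare [2]). For the spline form we perturb the estimate and renormalize it, as one does with a Rayleigh quotient. This shows that one explicit function is convex, and is piecewise linear wherever the estimate is positive. The same inequality describes the zero set, which [1] examines only for $s=1$.

Sections 3 and 4 treat the estimators of Good and Gaskins. From [1] we keep the device of replacing the unit sphere of $L^2$ by the ball and adding a small multiple of $\int u^2$ to the penalty. The difficulty is to show that the maximizer lies on the sphere. In [1] this takes three lower bounds for $L^2$ norms (Propositions 3.2, 4.2 and 4.5), obtained from explicit kernels, interpolation inequalities and a family of spreading trial functions. We show that one dilated trial function and concavity suffice, for every order at once.

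The Appendix contains the example with infinitely many knots. Nothing else depends on it.

No result of [1]–[7] is assumed. Apart from elementary facts about Sobolev spaces, distributions and the Fourier transform, we use only that a distribution on an open interval with nonnegative second derivative is a convex function.

## 2. Estimators Penalized by a Hilbert Norm

A *reproducing kernel space* is a real Hilbert space of functions in which each point evaluation is continuous. On such a space put

$$
J(v)=\sum_{i=1}^N\log v(x_i)-\|v\|^2 .
$$

**Proposition 2.1.** *Let $D$ be a closed convex subset of a reproducing kernel space, and suppose that some member of $D$ is positive at every sample. Then $J$ has exactly one maximizer in $D$.*

*Proof.* Since $\log y\le |y|$, we have $J(v)\le C\|v\|-\|v\|^2$. Hence $M=\sup_DJ$ is finite. For $u,v\in D$, the concavity of the logarithm and the parallelogram law give

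$$
M\ \ge\ J\Big(\frac{u+v}2\Big)\ \ge\ \frac{J(u)+J(v)}2+\frac{\|u-v\|^2}4 .
$$

Thus any two maximizers coincide, and a maximizing sequence is Cauchy. Its limit lies in $D$ and is a maximizer, because $e^J$ is continuous. ∎

If integration is continuous on the space, the densities form a closed convex set. The estimator with $\Phi(v)=\|v\|^2$ is then well defined, provided some density in the space is positive at the samples. This is the general existence result [1, Proposition 2.2].

Now let $(a,b)$ be a finite interval and $s$ a positive integer. Let $H_0^s(a,b)$ consist of the functions in $H^s(a,b)$ whose derivatives of orders $0,\dots,s-1$ vanish at $a$ and $b$, with the inner product

$$
\langle u,v\rangle=\int_a^b u^{(s)}v^{(s)} .
$$

Repeated integration from $a$ gives $\sup|v^{(k)}|\le C\|v\|$ for $k<s$. So this is a reproducing kernel space on which integration is continuous.

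A point of $(a,b)$ is a *knot* of $v$ if it has no neighborhood on which $v$ is a polynomial of degree at most $2s$. We call $v$ a *polynomial spline of degree $2s$* if its knots have at most finitely many accumulation points. The Appendix shows that the theorem would be false if finitely many knots were required on all of $(a,b)$. The *gaps* are the closed intervals into which the samples divide $[a,b]$.

**Theorem 2.2.** *Let the samples lie in the finite interval $(a,b)$, and let $s$ be a positive integer.*

1. *Problem (1.1) with $H=H_0^s(a,b)$ and $\Phi(v)=\|v\|^2$ has a unique solution $v$.*
2. *On any open interval where it is positive, $v$ is a polynomial spline of degree $2s$ and class $C^{2s-2}$ whose knots are precisely the samples in that interval.*
3. *On the whole of $(a,b)$, $v$ is a polynomial spline of degree $2s$ and class $C^{2s-2}$. Its knots have at most two accumulation points in each gap. If $s\le2$, the zeros in each gap form a closed interval, possibly a point or empty, and at most two knots lie in the interior of the gap.*

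*Proof.* A multiple of $(t-a)^s(b-t)^s$ is a density in $H$ that is positive at the samples. So Proposition 2.1 gives part 1, and $v(x_i)>0$ for all $i$.

Let $h\in H$ be such that $v+\tau h\ge0$ for small $\tau>0$. Then $(v+\tau h)/(1+\tau\int h)$ is a curve of densities leaving $v$ with velocity $h-(\int h)v$. The derivative of $J$ along it at $\tau=0$ cannot be positive. That is,

$$
\sum_{i=1}^N\frac{h(x_i)}{v(x_i)}\ \le\ 2\langle v,h\rangle+\lambda\int h,\qquad\text{where }\lambda=N-2\|v\|^2. \tag{2.1}
$$

Any nonnegative test function may serve as $h$. So may both $h$ and $-h$, when $h$ is a test function supported in $\{v>0\}$. Therefore the distribution $f=2(-1)^sv^{(2s-2)}+\lambda t^2/2$ satisfies

$$
f''\ \ge\ \sum_{i=1}^N\frac{\delta_{x_i}}{v(x_i)}\quad\text{on }(a,b),\qquad\text{with equality on }\{v>0\}. \tag{2.2}
$$

Thus $f$ is convex, hence continuous, and $v\in C^{2s-2}(a,b)$. Where $v>0$, the function $f$ is piecewise linear with corners exactly at the samples. Integrating $2s-2$ times gives part 2.

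Every other knot is a zero of $v$, so for part 3 it remains to locate the zeros.

Suppose that $\lambda<0$. Then $(-1)^sv^{(2s-2)}$ is strictly convex, and we claim that $v$ has no zero in $(a,b)$. For $s=1$ this holds because $v$ is nonnegative and strictly concave. For $s\ge2$, an interior zero, the boundary conditions and Rolle's theorem would give $k+1$ interior zeros of $v^{(k)}$ for $k=0,\dots,s$. After $s-2$ further differentiations, $v^{(2s-2)}$ would have three zeros, contrary to strict convexity. So the samples are the only knots.

Suppose that $\lambda\ge0$. Call a point *flat* if $v,\dots,v^{(s-1)}$ all vanish there. If $p<q$ are flat points of one gap, then $g=v\mathbf 1_{[p,q]}$ belongs to $H$ and vanishes at the samples. Taking $h=-g$ in (2.1) gives $2\|g\|^2+\lambda\int g\le0$, so $g=0$. Hence the flat points of a gap form a closed interval $Z$, possibly a point or empty, and there are no knots in the interior of $Z$.

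By Taylor's formula, an accumulation point of zeros is flat. Within the gap, knots can therefore accumulate only at the ends of $Z$. If $s\le2$, every zero is flat, since an interior zero is a minimum of $v$. The ends of $Z$ are then the only possible knots inside the gap. ∎

**Remark.** Parts 1 and 2 are what the proof of [1, Theorem 2.5] establishes. Part 3 justifies the global assertion of that theorem, and extends the count of knots in [1, Theorem 2.6] from $s=1$ to $s=2$. The idea of deleting the piece between two zeros comes from the proof of the latter theorem. For the related problem of nonnegative cubic spline interpolation, see Opfer and Oberle [5].

## 3. The First Estimator of Good and Gaskins

Both estimators of Good and Gaskins fit the following scheme. Fix an integer $m\ge1$ and weights $w_1,\dots,w_m\ge0$ with $w_m>0$. For $u\in H^m(\mathbb R)$ put

$$
Q(u)=\sum_{k=1}^m w_k\int (u^{(k)})^2,\qquad G(u)=\sum_{i=1}^N\log u(x_i)-Q(u).
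$$

Take $\Phi(v)=2Q(\sqrt v)$ on the densities with $\sqrt v\in H^m(\mathbb R)$. The logarithm of the penalized likelihood is $2G(\sqrt v)$. In terms of $u=\sqrt v$, problem (1.1) therefore reads

$$
\text{maximize }G(u)\quad\text{subject to}\quad u\in K,\quad\int u^2=1, \tag{3.1}
$$

where $K$ is the cone of nonnegative functions in $H^m(\mathbb R)$. If instead $K=H^m(\mathbb R)$, positivity is enforced only at the samples. Following [1], we then call the square of the solution the *pseudo estimate*.

**Proposition 3.1.** *For either choice of $K$, problem (3.1) has a unique solution $u$, and the number $\lambda=N-2Q(u)$ is positive.*

*Proof.* Let $B=\{u\in K:\int u^2\le1\}$, and for $\varepsilon>0$ let $G_\varepsilon(u)=G(u)-\varepsilon\int u^2$. By Plancherel's theorem, $Q(u)+\varepsilon\int u^2$ is the square of an equivalent Hilbert norm on the reproducing kernel space $H^m(\mathbb R)$. So $G_\varepsilon$ has a unique maximizer in $B$, by Proposition 2.1. In particular $M=\sup_BG\le1+\max_BG_1$ is finite.

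On the other hand, $G$ is unbounded above on $K$. Take a test function $\varphi\ge0$ with $\varphi(0)=1$, and put $z_R(t)=\sqrt R\,\varphi(t/R)$. As $R\to\infty$, each $z_R(x_i)$ tends to infinity, while

$$
Q(z_R)=\sum_{k=1}^m w_kR^{2-2k}\int(\varphi^{(k)})^2
$$

stays bounded.

We can thus fix $z\in K$ with $G(z)>M$, and then $\varepsilon>0$ with $G_\varepsilon(z)>M$. Let $u$ maximize $G_\varepsilon$ in $B$. Since $G_\varepsilon(u)\le M<G_\varepsilon(z)$, concavity shows that $G_\varepsilon>G_\varepsilon(u)$ on the whole segment $(u,z]\subset K$. This segment must miss $B$, and so $\int u^2=1$. On the unit sphere $G=G_\varepsilon+\varepsilon$, so $u$ is the unique solution of (3.1).

Finally, $G_\varepsilon(\tau u)$ attains its maximum over $0<\tau\le1$ at $\tau=1$. Its derivative there is $\lambda-2\varepsilon$, so $\lambda\ge2\varepsilon$. ∎

The next representation is of a kind found in [1] and [4]. We write $\hat\kappa(\xi)=\int e^{-i\xi t}\kappa(t)\,dt$.

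**Proposition 3.2.** *For $K=H^m(\mathbb R)$, the solution of (3.1) satisfies*

$$
u(t)=\sum_{i=1}^N\frac{\kappa(t-x_i)}{u(x_i)},\qquad\text{where }\ \hat\kappa(\xi)=\Big(\lambda+2\sum_{k=1}^m w_k\xi^{2k}\Big)^{-1}. \tag{3.2}
$$

*Proof.* For a test function $h$, the curve $(u+\tau h)/\|u+\tau h\|_{L^2}$ passes through $u$ with velocity $h-(\int uh)u$. The derivative of $G$ along it vanishes at $\tau=0$. Hence, in the sense of distributions,

$$
\lambda u+2\sum_{k=1}^m(-1)^kw_ku^{(2k)}=\sum_{i=1}^N\frac{\delta_{x_i}}{u(x_i)} .
$$

Since $\lambda>0$, taking Fourier transforms gives (3.2). ∎

The first penalty of Good and Gaskins is $\alpha\int (v')^2/v$, understood as $4\alpha\int((\sqrt v)')^2$ for $\sqrt v\in H^1(\mathbb R)$.

**Proposition 3.3.** *For $\alpha>0$ the first estimator of Good and Gaskins is well defined and agrees with its pseudo estimator. The estimate is a positive exponential spline whose knots are the samples.*

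*Proof.* Apply Propositions 3.1 and 3.2 with $m=1$ and $w_1=2\alpha$. Here

$$
\kappa(t)=\frac{e^{-\omega|t|}}{8\alpha\omega},\qquad \omega=\sqrt{\lambda/(4\alpha)} .
$$

The solution $u$ for $K=H^1(\mathbb R)$ is therefore positive, so it is also the solution for the cone. On each interval free of samples, $u^2$ is a linear combination of $e^{2\omega t}$, $1$ and $e^{-2\omega t}$. At each sample $u^2$ is continuous and its derivative has a negative jump. ∎

## 4. The Second Estimator of Good and Gaskins

The second penalty is

$$
\Phi(v)=\alpha\int((\sqrt v)')^2+\beta\int((\sqrt v)'')^2,\qquad \sqrt v\in H^2(\mathbb R).
$$

The example in the following statement is that of [1, Proposition 4.1].

**Proposition 4.1.** *For $\alpha\ge0$ and $\beta>0$, the second estimator of Good and Gaskins and its pseudo estimator are both well defined. They give different estimates when $\alpha=0$ and $N=1$.*

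*Proof.* The first assertion is Proposition 3.1 with $m=2$, $w_1=\alpha/2$ and $w_2=\beta/2$.

If $\alpha=0$, then $\hat\kappa(\xi)=1/(\lambda+\beta\xi^4)$, so $\kappa$ is a positive multiple of

$$
e^{-\omega|t|}\big(\cos\omega t+\sin\omega|t|\big),\qquad \omega=\big(\lambda/(4\beta)\big)^{1/4} .
$$

For $N=1$, formula (3.2) shows that $u$ has a simple zero at $x_1+3\pi/(4\omega)$. The square root $|u|$ of the pseudo estimate has a corner there and does not lie in $H^2(\mathbb R)$. So the pseudo estimate is not admissible in (1.1). ∎

## Appendix. An estimate with infinitely many knots

Robbins [6] found that solutions of control problems with a third order state constraint can touch the constraint infinitely often. The same phenomenon occurs in Theorem 2.2.

**Proposition A.1.** *Let $s=3$, $N=1$, $x_1=0$ and $(a,b)=(-L,L)$. For all sufficiently large $L$, the estimate $v$ of Theorem 2.2 has infinitely many knots.*

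*Proof.* Below, $c$ and $C$ denote positive constants independent of $L\ge1$. By uniqueness, $v$ is even.

We first bound the number $\lambda$ of (2.1) from below. If $P$ is the quadratic Taylor polynomial of $v$ at $0$, then $|v-P|\le\|v\|$ on $[-1,1]$. Hence

$$
v(0)=P(0)\le C\int_{-1}^1|P|\le C(1+2\|v\|).
$$

Fix a smooth density $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$. The last bound and $J(v)\ge J(\varphi)$ show that $\|v\|\le C$ and $v(0)\le C$. For $R\le L$, inequality (2.1) with $h(t)=\varphi(t/R)$ gives

$$
\frac1{v(0)}\le 2R^{-5/2}\|v\|\,\|\varphi\|+\lambda R .
$$

Fixing $R$ large, we obtain $\lambda\ge c$ for all $L\ge R$.

Let $L\ge R$, and let $d$ be the smallest flat point in $[0,L]$. By the proof of Theorem 2.2, $v=0$ on $[d,L]$. Suppose that there are finitely many knots. As $v$ vanishes on no subinterval of $(0,d)$, it has finitely many zeros $z_1<\dots<z_n=d$ in $(0,d]$. Put $z_0=0$ and

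$$
e_k=\int_{z_k}^{z_{k+1}}(v''')^2,\qquad E_k=\int_{z_k}^{d}(v''')^2 .
$$

By (2.2), $v$ is a polynomial with $v^{(6)}=\lambda/2$ on each $[z_k,z_{k+1}]$. There $v'''$ is a cubic with leading coefficient $\lambda/12$, and rescaling to the unit interval gives

$$
e_k\ge c\,(z_{k+1}-z_k)^7 . \tag{A.1}
$$

For $1\le k<n$, both $v$ and $v'$ vanish at $z_k$ and $z_{k+1}$. Three integrations by parts give

$$
e_k=\big[v''v'''\big]_{z_k}^{z_{k+1}}-\frac\lambda2\int_{z_k}^{z_{k+1}}v .
$$

Summing, and using $v\ge0$, $v\in C^4(-L,L)$ and $v''(d)=0$, we find

$$
E_k\le -v''(z_k)\,v'''(z_k)\le A\,e_k\qquad(1\le k<n)
$$

with an absolute constant $A>1$. The second inequality holds because $\|P'''\|_{L^2(0,1)}$ is a norm on the polynomials $P$ of degree at most six with double zeros at $0$ and $1$, and both sides scale alike under dilation.

It follows that $E_{k+1}=E_k-e_k\le(1-1/A)E_k$ for $1\le k<n$. Hence $e_k\le(1-1/A)^{k-1}\|v\|^2$ for $0\le k<n$. By (A.1), $d=\sum_k(z_{k+1}-z_k)\le C$, so $d<L$ once $L$ is large.

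In that case $v$ is of class $C^4$ near $d$ and vanishes to the right of $d$. Consequently

$$
v(t)=\gamma(d-t)^5+\frac{\lambda}{1440}(d-t)^6\qquad\text{on }[z_{n-1},d],
$$

where $\gamma\ge0$ because $v\ge0$. This forces $v'(z_{n-1})<0$. But $z_{n-1}$ is either an interior zero of $v$ or its center of symmetry, so $v'(z_{n-1})=0$, a contradiction. ∎
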